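# Monotone Voting Rules and the Borda Barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** When a fixed panel of noisy experts compares $m$ items under the Condorcet model, the Borda rule misorders about $m^{3/2}$ pairs, while the best possible order is $m$. The Kemeny rule attains the latter, but it is not monotone: an item can lose ground by winning more comparisons.

**Objectives and Research Questions:** Which axioms hold a voting rule to the error of Borda? Can a monotone rule do better?

**Methods:** We study the convex regions on which a rule returns each ranking. We also design a smoothed runoff whose side effects can be bounded on every profile.

**Results:** Call a rule *regular* if it is neutral, rarely ties, and follows a nearly unanimous panel. For $m\ge5$, every regular graph-based rule satisfying monotonicity and reinforcement returns only Borda rankings. Without reinforcement, we construct a regular, monotone, graph-based, polynomial-time rule with $O(m)$ expected errors for every fixed panel whose average accuracy exceeds $1/2$. The rule is not told the accuracies. Its constants are very large.

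**Conclusions:** For many items and a fixed panel of imperfect but informative experts, a regular rule cannot be graph-based, monotone, reinforcing, and of smaller error order than Borda. Any three of these properties can be attained together.

**KEYWORDS:** Social Choice Theory, Rank Aggregation, Monotonicity, Noisy Sorting

## 1 INTRODUCTION

Consider a panel that ranks a long list of algorithms by comparing them in pairs. After the ranking is published, one expert revises a verdict in favor of algorithm A. It would be hard to explain if A then dropped below an algorithm it used to beat. The requirement that this never happens is Arrow's *positive association* [1], now usually called *monotonicity*. We ask how close to the truth a monotone rule can get.

*The Borda barrier.* Kabla and Meir [6] compare voting rules by their expected Kendall-tau distance from the true ranking, for a fixed panel of heterogeneous experts and a growing number $m$ of items. They show that rules such as Borda, Copeland and Tideman, which add up a score for each item, make $\Omega(m^{3/2})$ errors. The Kemeny rule makes $O(m\log m)$, and no rule makes fewer than $\Omega(m)$.

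The three scoring rules are monotone for a simple reason: a comparison changes only the scores of its two items. But to beat Borda, a rule must decide which opponents of an item deserve attention. That decision depends on comparisons between other items, and this dependence can break monotonicity.

*Reinforcement.* A second classical axiom says that a ranking chosen by two panels separately is also chosen when they vote together. Every maximum likelihood rule for independent ballots has this property [3, 4]. So do Borda, Kemeny, and the rule that repeatedly eliminates the Borda loser.

### 1.1 Axioms and Algorithms

Smith [12], Young [14], and Nitzan and Rubinstein [11] characterize scoring rules and Borda by consistency of the *winners*, or of the verdict on *each pair*. Reinforcement for whole rankings is much weaker, because it says nothing about two panels that disagree anywhere. Young and Levenglick [15] use a form of it to characterize Kemeny, and Lederer [7] to characterize a family containing both Kemeny and the positional rules. Smith also showed that scoring runoff rules are not monotone.

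*Noisy sorting.* Braverman and Mossel [2] and Geissmann et al. [5] give efficient algorithms with $O(m)$ errors for a single expert, who in [5] must be sufficiently accurate. Mao, Weed and Rigollet [8] determine the minimax rate. They also propose a multistage algorithm that replaces already settled comparisons by their expected values, an idea we borrow. These works do not address monotonicity. We know of no earlier rule proved to be monotone with $o(m^{3/2})$ errors.

### 1.2 Our Contribution

Our first result identifies the axioms behind the barrier. Among regular graph-based rules on at least five items, *monotonicity and reinforcement leave only Borda* (Theorem 1). In particular, Borda is the only monotone maximum likelihood rule in this class, whatever the noise model. The theorem is false for four items.

Our second result shows that *monotonicity alone costs nothing in the order of the error*. We construct a deterministic, polynomial-time rule that is monotone on every profile and makes $O(m)$ expected errors (Theorem 8). It requires only that the weighted average accuracy exceed $1/2$. This is an asymptotic result: the rule equals Borda until $m$ is very large, and its dependence on the accuracies is polynomial but not optimal.

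## 2 PRELIMINARIES

Let $I$ be a set of $m$ items. A *ballot* is a skew-symmetric matrix with entry $+1$ at $(a,b)$ if it prefers $a$ to $b$, and $-1$ if it prefers $b$ to $a$. It need not be transitive. The ballot agreeing with a ranking $L$ is denoted $\sigma_L$.

A *profile* $S$ is a nonempty finite multiset of ballots. An expert with positive integer weight $q_i$ contributes $q_i$ copies. The *margin matrix* $T(S)$ is the average of the ballots. For a skew-symmetric matrix $W$, the *Borda score* of $a$ is $B_a=\sum_c W_{ac}$.

*The Condorcet noise model.* There is a true ranking $L^*$. Expert $i$ orients each pair correctly with probability $p_i$, independently across pairs and experts. The entries of $T(S)$ above the diagonal are then independent, and
$$E[T_{ab}]=\gamma:=\frac{\sum_i q_i(2p_i-1)}{\sum_i q_i}\qquad\text{whenever }a\succ_{L^*}b.$$
The *error* of a rule is the expected Kendall-tau distance between its output and $L^*$. Our bounds hold for every $L^*$ and every way of breaking ties.

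### 2.1 Voting Rules

A *rule* $f$ maps each profile to a nonempty set of rankings. We consider three properties.

- **Graph-based.** $f(S)$ depends only on how many ballots prefer $a$ to $b$, for each ordered pair $(a,b)$.
- **Monotone.** Suppose $S'$ arises from $S$ by changing some comparisons involving $a$ in favor of $a$. If $f(S)=\{L\}$ and $f(S')=\{L'\}$, then $a\succ_L b$ implies $a\succ_{L'}b$.
- **Reinforcing.** $f(S)\cap f(S')\subseteq f(S+S')$.

A rule is **regular** if it has the following three properties.

- *Neutral:* it commutes with relabeling the items.
- *Decisive:* the vectors of ballot frequencies of profiles with $|f(S)|>1$ form a nowhere dense subset of the simplex.
- *Near-unanimous:* for some $\epsilon>0$, which may depend on $m$, we have $f(S)=\{L\}$ whenever at least a $1-\epsilon$ fraction of the ballots equal $\sigma_L$.

Borda and Kemeny are both regular.

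## 3 MONOTONICITY WITH REINFORCEMENT

**Theorem 1.** *Let $m\ge5$, and let $f$ be regular, graph-based, monotone and reinforcing. Then every ranking in $f(S)$ lists the items in nonincreasing order of Borda score. The same holds if only transitive ballots are allowed.*

**Corollary 2.** *For a fixed panel with all $p_i\in(0,1)$, every such rule has error $\Omega(m^{3/2})$.*

*Proof.* We use the argument of [6] for Borda. Suppose $a$ is at most $\sqrt m$ places above $b$ in $L^*$. Then $B_a-B_b$ is a sum of independent bounded terms, with mean $O(\sqrt m)$ and variance $\Theta(m)$. By the Berry–Esseen theorem, it is strictly negative with probability bounded away from zero. There are $\Theta(m^{3/2})$ such pairs. □

To prove Theorem 1, we first show that the rule orders two neighboring items by a linear test. We then show that the test is the same at every position. Finally, five items force it to be the Borda test.

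### 3.1 Cones and Walls

Let $V$ be the space of real skew-symmetric matrices. Let $e_{xy}\in V$ have entry $1$ at $(x,y)$, entry $-1$ at $(y,x)$, and zeros elsewhere. Write $Z_{xyz}=e_{xy}+e_{yz}+e_{zx}$.

**Lemma 3.** *There are full-dimensional polyhedral cones $C_L$ that cover $V$, have disjoint interiors, and are permuted by relabelings, such that $L\in f(S)$ implies $T(S)\in C_L$.*

*Proof.* The convex hull $H$ of the ballots has $0$ in its interior; for transitive ballots this is McGarvey's observation [9]. Let $D_L$ be the closure of $\{T(S):L\in f(S)\}$. These sets cover $H$, and they are convex by reinforcement. By neutrality, each is full-dimensional and contains $0$.

A rational interior point of $D_L$ is a rational convex combination of margin matrices of profiles returning $L$. It is therefore the margin matrix of such a profile. Suppose the interiors of $D_L$ and $D_{L'}$ overlap. Since $f$ is graph-based, every profile with margins in the overlap has a multiple returning both $L$ and $L'$. This contradicts decisiveness.

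So every two of the sets are separated by a hyperplane, which passes through $0$. Let $C_L$ be the intersection of the resulting half-spaces containing $D_L$. These cones cover $V$ and have disjoint interiors. Hence $C_L\cap H=D_L$, and $C_L$ is the cone generated by $D_L$. □

In particular, $f(S)=\{L\}$ when $T(S)$ is interior to $C_L$.

Put $F(W)=\{L:W\in C_L\}$. Two rankings $L,L'$ share a *wall* if $C_L\cap C_{L'}$ has codimension one. The *wall form* from $L$ to $L'$ is the nonzero linear form that vanishes on this intersection and is nonnegative on $C_L$. It is unique up to positive scaling. Only the cones of $F(W)$ occur near $W$, so if $|F(W)|\ge2$, two of its members share a wall.

**Lemma 4.** *Let $\nu$ be the wall form from $L$ to $L'$.*

*(a) If $x\succ_L y$ and $y\succ_{L'}x$, then $\nu(e_{xz})\ge0$ for all $z\ne x$, and $\nu(e_{yz})\le0$ for all $z\ne y$.*

*(b) $\nu(\sigma_L)>0$.*

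*Proof.* (a) Suppose $\nu(e_{xz})<0$. Then there are rational $W$ and $t>0$ with $W$ interior to $C_L$ and $W+te_{xz}$ interior to $C_{L'}$. Scale both down until $W$ is the margin matrix of a profile with nearly uniform ballot frequencies. In a $t/2$ fraction of its ballots, switch $z\succ x$ to $x\succ z$. If ballots must be transitive, choose ballots with $z$ immediately above $x$. This raises $x$ and drops it below $y$, contradicting monotonicity. For the claim about $y$, exchange $L$ and $L'$.

(b) Otherwise, mix $\sigma_L$ with a small fraction of a ballot on which $\nu$ is negative. The resulting margin matrix is outside $C_L$, contradicting near-unanimity. □

For $u\in\mathbb R^I$, let $(\nabla u)_{xy}=u_x-u_y$.

**Lemma 5.** *If $u_a>u_b$, then $a\succ_L b$ for every $L\in F(\nabla u)$.*

*Proof.* Suppose $b\succ_L a$. Choose $W$ interior to $C_L$ and close to $\nabla u$, and obtain $W'$ by exchanging the labels $a,b$. Then $W'$ is interior to a cone that ranks $a$ above $b$. Also, $W-W'$ is a positive combination of matrices $e_{az}$ and $e_{zb}$. A generic small translate of the segment from $W'$ to $W$ changes cones only by crossing walls. By Lemma 4(a), no such crossing can put $b$ above $a$. □

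*Tying positions.* Fix a ranking and some disjoint intervals of positions. Let $u$ be constant on each interval and otherwise decreasing along the ranking. We say that $G=\nabla u$ *ties* these intervals. By Lemma 5, the only rankings occurring near $G$ are those obtained by reordering within the intervals. By neutrality, a point near $G$ that is invariant under all these reorderings lies in all their cones.

### 3.2 The Test for Neighboring Items

Tie positions $i,i+1$ of $L$, occupied by $a,b$. The two rankings that remain share a wall, and its form changes sign when $a$ and $b$ are exchanged. By Lemma 4, it can be scaled to
$$h_{i,L}(W)=W_{ab}+\sum_{j\ne i,i+1}\beta_{ij}\big(W_{a,L(j)}-W_{b,L(j)}\big),\qquad \beta_{ij}\ge0,$$
where $L(j)$ is the item at position $j$. By neutrality, the coefficients do not depend on $L$. Thus
$$L\in F(W)\quad\Longrightarrow\quad h_{i,L}(W)\ge0\ \text{ for every }i. \tag{1}$$

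**Lemma 6.** *We have $\beta_{i,i+2}=\beta_{i+1,i}$, and $\beta_{ij}=\beta_{i+1,j}$ for all $j\notin\{i,i+1,i+2\}$.*

*Proof.* Let $G$ tie positions $i,i+1,i+2$, occupied by $a,b,c$. We work near $G$ and name each ranking by its order on these three items. Let $P_{xy}$ be the test for $x$ above $y$ at positions $i,i+1$, and let $Q_{xy}$ be the test at positions $i+1,i+2$. By (1), the ranking $xyz$ requires $P_{xy}\ge0$ and $Q_{yz}\ge0$.

Write $\beta=\beta_{i,i+2}$ and $\beta'=\beta_{i+1,i}$. Let $B^\circ_x$ be the Borda score within $\{a,b,c\}$, and let $\kappa=W_{ab}+W_{bc}+W_{ca}$. With sums over the positions outside the interval, put
$$\xi_x=\tfrac{1+\beta}{3}B^\circ_x+\sum_j\beta_{ij}W_{x,L(j)},\qquad \eta_x=\tfrac{1+\beta'}{3}B^\circ_x+\sum_j\beta_{i+1,j}W_{x,L(j)}.$$
For $xy\in\{ab,bc,ca\}$, direct expansion gives
$$P_{xy}=\xi_x-\xi_y+\tfrac{1-2\beta}{3}\kappa,\qquad Q_{xy}=\eta_x-\eta_y+\tfrac{1-2\beta'}{3}\kappa. \tag{2}$$

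*Step 1: the vectors $(1+\beta,(\beta_{ij})_j)$ and $(1+\beta',(\beta_{i+1,j})_j)$ are proportional.*

Suppose not. Then the five forms
$$\xi_a-\xi_b,\quad \xi_b-\xi_c,\quad \eta_a-\eta_b,\quad \eta_b-\eta_c,\quad \kappa$$
are linearly independent. Consider perturbations of $G$ that are invariant under exchanging $a$ and $c$. They have $\kappa=0$, $\xi_a=\xi_c$ and $\eta_a=\eta_c$, while $\xi_b-\xi_a$ and $\eta_b-\eta_a$ can be chosen freely.

When $\xi_b<\xi_a$ and $\eta_b>\eta_a$, item $b$ can be neither first nor last. So $F=\{abc,cba\}$, and these two rankings share a wall. Its form $\nu$, from $abc$ to $cba$, vanishes on all these points and their limits.

Take a limit point with $\xi_b=\xi_a$ and $\eta_b>\eta_a$. Near it, $b$ cannot be last. Any small further perturbation with $P_{ab},Q_{ac},P_{bc}>0$ excludes $bac$, $bca$ and $cba$. It therefore lands in $C_{abc}$ and has $\nu\ge0$. By Farkas' lemma,
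$$\nu=s_1P_{ab}+s_2P_{bc}+tQ_{ac},\qquad s_1,s_2,t\ge0.$$
The same argument at a limit point with $\xi_b<\xi_a$ and $\eta_b=\eta_a$ gives
$$\nu=t_1Q_{ab}+t_2Q_{bc}+sP_{ac},\qquad t_1,t_2,s\ge0.$$
Linear independence forces $s_1=s_2=s$ and $t_1=t_2=t$. Hence
$$2\nu=s(P_{ab}+P_{bc}+P_{ac})+t(Q_{ab}+Q_{bc}+Q_{ac}).$$
Each bracket equals $1$ at $e_{ab}$, so $\nu(e_{ab})>0$. But $b$ falls below $c$ across this wall, so Lemma 4(a) gives $\nu(e_{ba})\ge0$. This is a contradiction.

*Step 2: $\beta=\beta'$.*

We may assume they are not both $1/2$. By (2) and symmetry, $F=\{abc,bca,cab\}$ at one of the two points $G\pm\epsilon Z_{abc}$. Two of these rankings share a wall, so by rotation every two do.

Let $\nu$ be the wall form from $abc$ to $bca$. Both $b$ and $c$ pass $a$, so Lemma 4(a) gives $\nu(e_{bc})=0$. Since $\nu(Z_{abc})=0$, we get $\nu(e_{ab})=\nu(e_{ac})$. This common value is positive by Lemma 4(b), because $\nu$ vanishes on matrices invariant under all permutations of $a,b,c$.

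Now perturb $G$ only on pairs within $\{a,b,c\}$. By neutrality, the walls just found show that $xyz$ requires $B^\circ_x\ge0\ge B^\circ_z$. There are two consequences.

- If $B^\circ_a>0>B^\circ_b,B^\circ_c$, then $a$ is first, so $Q_{bc}>0$ implies $P_{ab}\ge0$.
- If $B^\circ_a,B^\circ_b>0>B^\circ_c$, then $c$ is last, so $P_{ab}>0$ implies $Q_{bc}\ge0$.

By continuity and scaling, both implications hold at $B^\circ=(1,0,-1)$, for every $\kappa$. Thus $1+\beta+(1-2\beta)\kappa$ and $1+\beta'+(1-2\beta')\kappa$ never have strictly opposite signs. This gives $\frac{1-2\beta}{1+\beta}=\frac{1-2\beta'}{1+\beta'}$, so $\beta=\beta'$. Step 1 now gives the remaining equalities. □

**Lemma 7.** *All the coefficients $\beta_{ij}$ are equal.*

*Proof.* Put $\alpha_i=\beta_{i,i+2}$. By Lemma 6, $\beta_{ij}=\alpha_{j-2}$ for $j>i+1$, and $\beta_{ij}=\alpha_j$ for $j<i$.

Let $a,b,c,d$ occupy positions $i,\dots,i+3$, and let $G$ tie the first two and the last two. Perturb $G$ by $\epsilon(e_{ac}-e_{ad}-e_{bc}+e_{bd})$. For the order $abcd$, the tests at positions $i$ and $i+2$ equal $2\epsilon(\alpha_i-\alpha_{i+1})$ and its negative. Swapping either pair negates both values. Unless $\alpha_i=\alpha_{i+1}$, all four possible rankings violate (1). □

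### 3.3 Five Items

*Proof of Theorem 1.* Let $\beta$ be the common coefficient. The test for $a$ immediately above $b$ is now
$$\widetilde W_{ab}=(1-2\beta)W_{ab}+\beta(B_a-B_b)\ge0.$$
If $\beta=1/2$, this is the theorem. Suppose $\beta\ne1/2$.

The map $W\mapsto\widetilde W$ multiplies row sums by $1+(m-2)\beta>0$, and is therefore invertible. Let $\widetilde C_L$ be the image of $C_L$. If $\widetilde W\in\widetilde C_L$, then $L$ is a Hamiltonian path along nonnegative entries of $\widetilde W$. Following an idea of Young and Levenglick [15], we identify walls by finding edges and cycles common to two cones.

*Edges.* A transitive tournament has only one Hamiltonian path. Taking limits, $e_{xy}\in\widetilde C_L$ whenever $x\succ_Ly$.

*Consecutive cycles.* Let $x,y,z$ be consecutive in $L$. Add to $Z_{xyz}$ a weight $\epsilon$ on every other pair, oriented as in $L$. The Hamiltonian paths are the three rotations of $xyz$, and by symmetry all three cones contain this point. So they all contain $Z_{xyz}$.

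Together with the edges on which two rotations agree, this cycle spans a hyperplane. The rotations therefore share walls, and on $\widetilde C_L$ we have
$$\widetilde W_{xy}+\widetilde W_{xz}\ge0,\qquad \widetilde W_{xz}+\widetilde W_{yz}\ge0. \tag{3}$$

*Other cycles.* We claim that $Z_{xyz}\in\widetilde C_L$ whenever $x\succ_Ly\succ_Lz$ and $y$ is adjacent to $x$ or to $z$. We treat the first case; reversing all orders and edges gives the second.

Orient every pair as in $L$, except for the edge $z\to x$. Assign weight $1$ to $x\to y$ and $y\to z$, and $1-\epsilon$ to $z\to x$. Assign $\epsilon$ to $d\to z$ for each $d$ strictly between $y$ and $z$, and $2\epsilon$ to all other edges. In any Hamiltonian path, the items of the interval from $x$ to $z$ stay together. If the path uses $z\to x$, there are two cases.

- Item $z$ has a predecessor $d$ in the interval, possibly $y$. Then $d,z,x$ violates (3).
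- Item $z$ is first in the interval. Within the interval only $x$ beats $y$, so $z,x,y$ are consecutive, and they violate (3).

The only remaining path is $L$. Letting $\epsilon\to0$ proves the claim.

*A forbidden wall.* Let $L$ begin with $abcde$ and $L'$ with $becad$, and let them agree afterwards. They disagree on the five pairs $ab,ac,ae,ce,de$. Both cones contain all the edges on which they agree. By the claim, both also contain $Z_{abc}$, $Z_{abe}$, $Z_{ade}$ and $Z_{cde}$. These matrices span a hyperplane, so $L,L'$ share a wall, with form
$$\begin{aligned}\nu&=\widetilde W_{ab}+\widetilde W_{ac}+\widetilde W_{ae}+\widetilde W_{ce}+\widetilde W_{de}\\&=(1-2\beta)(W_{ab}+W_{ac}+W_{ae}+W_{ce}+W_{de})+\beta(3B_a-B_b+B_d-3B_e).\end{aligned}$$
The coefficient of $W_{ce}$ is $1+\beta>0$. But $c$ passes $a$ across this wall, so by Lemma 4(a) that coefficient is at most zero. Hence $\beta=1/2$. □

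Appendix B shows that neither $m\ge5$ nor near-unanimity can be dropped.

## 4 HOW CLOSE CAN A MONOTONE RULE GET?

We now give up reinforcement.

**Theorem 8.** *There are neutral, continuous scores $ZS(a)$, defined for every skew-symmetric $T$ with entries in $[-1,1]$ and computable in polynomial time for rational $T$, with two properties.*

*(i) For all $a$ and all $b,c\ne a$, the difference $ZS(a)-ZS(b)$ is strictly increasing in $T_{ac}$.*

*(ii) Suppose the entries above the diagonal are independent, and $E[T_{ab}]=\gamma>0$ whenever $a\succ_{L^*}b$. Then sorting by $ZS$ has error at most $(2/\gamma)^K m$, where $K$ is an absolute constant.*

The *Zoom rule* sorts the items by their scores at $T=T(S)$. By (i) and continuity, it is monotone and decisive.

Suppose $T_{ab}>0$ and $T_{ac}\ge T_{bc}$ for every other $c$. Comparing $T$ with its copy in which $a,b$ are exchanged, (i) gives $ZS(a)>ZS(b)$. Together with continuity this yields near-unanimity, so the rule is regular.

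### 4.1 The Zoom Rule

The rule estimates positions by Borda scores. It then repeats the estimate in overlapping, shrinking windows, where only nearby items serve as opponents. Window membership is fractional, so one comparison has only a small effect on other items. Every window also contributes a little to the final score. This contribution is large enough to outweigh the side effects, and small enough that its noise is summable over all scales.

Write $[z]_\alpha^\beta$ for $z$ clipped to $[\alpha,\beta]$, and set
$$\chi(z)=[4-|z|]_0^1,\qquad \psi(z)=\operatorname{sign}(z)(1-\chi(z)).$$
Let $\phi$ interpolate $2^{-|z|}$ linearly between the integers. Then $|\phi'|\le\phi$, and each of $\chi,|\chi'|,|\psi'|$ is at most $16\phi$.

*Constants.* We write $C$ for absolute constants that may change from line to line. The integer $A$ is a sufficiently large absolute constant, chosen after all of them.

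*Scales.* Put
$$\hat\gamma=\frac{2}{m^2}\sum_a|B_a|\le1,\qquad \Gamma=\min(1/\hat\gamma,\,m).$$
Let $\ell_0=m$ and $\ell_{t+1}=\lceil\ell_t^{0.9}\rceil$. Level $0$ is always *active*, and level $t\ge1$ is active if $\ell_t\ge(2\Gamma)^A$. The level weights are
$$\lambda_0=\lceil m^{0.15}\rceil,\qquad \lambda_t=\lceil\ell_t^{0.15}\rceil\,\big[\ell_t/(2\Gamma)^A-1\big]_0^1\quad(t\ge1).$$
Call a level *full* if $\lambda_t=\lceil\ell_t^{0.15}\rceil$. All active levels, except possibly the last, are full.

Let $k_t$ be the number of active levels after $t$. Whenever $\ell_t\ge(2\Gamma)^A$, we have $\ell_t\ge(2\Gamma)^{A\cdot1.09^{k_t}}$, and so
$$(C\Gamma)^{k_t+3}\le\ell_t^{0.01}. \tag{4}$$

*Windows.* The root has center $0$. An active level $t\ge1$ has one node $v$ for each center $u_v\in\ell_t\mathbb Z\cap[-m,m]$. The center of its parent is $u_v$ rounded toward zero to a multiple of $\ell_{t-1}$; at level $1$ the parent is the root.

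Let $R_v$ be the sum of the level weights over all nodes in the subtree of $v$. For $v$ at level $t$, this subtree has at most $3\ell_t/\ell_j$ nodes at level $j$. Hence $R_v\le C\ell_t$.

*Position estimates.* Each node has memberships $\rho_v:I\to[0,1]$ and an offset $\theta_v$. It estimates the position of every item by
$$r_v(a)=u_v+\theta_v+\Gamma\sum_c\rho_v(c)T_{ac}.$$
At the root, $\rho\equiv1$ and $\theta=0$. For a child $v'$ of $v$, with scale $\ell'$, define
$$z_{v'}(c)=\frac{r_v(c)-u_{v'}}{\ell'},\qquad N=\sum_c\rho_v(c)\phi(z_{v'}(c)),\qquad g=[3-N/\ell']_0^1,$$
$$\rho_{v'}(c)=g\,\rho_v(c)\chi(z_{v'}(c)),\qquad \theta_{v'}=g\Big[u_v+\theta_v-u_{v'}-\sum_c\rho_v(c)\psi(z_{v'}(c))\Big]_{-12\ell'}^{12\ell'}.$$
The offset counts the opponents settled as above or below the window. The factor $g$ closes an overcrowded window.

On every input, a node at level $t$ has $\|\rho_v\|_1\le48\ell_t$ and $|\theta_v|\le12\ell_t$. Therefore $|r_v(a)-u_v|\le60\Gamma\ell_t$.

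*Scores.* Working upward from the leaves, for $v$ at level $t$ set
$$Y_v(a)=\lambda_t\frac{r_v(a)-u_v}{60\Gamma\ell_t}+\sum_{v'\text{ child of }v}\Big(\chi(z_{v'}(a))\,Y_{v'}(a)+\psi(z_{v'}(a))\,R_{v'}\Big). \tag{5}$$
Then $|Y_v(a)|\le R_v$. Finally, $ZS(a)=Y_{\rm root}(a)$.

The scores are neutral and Lipschitz. There are $O(m)$ nodes, each requiring $O(m^2)$ arithmetic operations. The bit length of a common denominator grows by a constant factor and an additive polynomial per level. There are $O(\log\log m)$ levels, so exact evaluation takes polynomial time.

### 4.2 Monotonicity

A dot denotes a right derivative along a segment of inputs. Each piecewise linear function contributes the slope of one of its pieces. Once these slopes are fixed, the chain rule is linear, so we may treat the sources of change separately.

Let $\pi_v(b)$ be the product of the factors $\chi(z(b))$ along the path from the root to $v$. Then $\pi_v(b)\ge\rho_v(b)$. Also, the children of $v$ have total $\pi(b)$-value at most $8\pi_v(b)$.

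Holding $\Gamma$ and the level weights fixed in (5), we obtain
$$\dot{ZS}(b)=\sum_v\pi_v(b)\,\tau_v(b)\,\dot r_v(b),\qquad \frac{\lambda_t}{60\Gamma\ell_t}\le\tau_v(b)\le C, \tag{6}$$
where $t$ is the level of $v$. Indeed, the derivative in $z$ of $\chi(z)Y_{v'}+\psi(z)R_{v'}$ lies in $[0,2R_{v'}]$, and it is nonzero for at most four children.

**Lemma 9.** *Perturb the estimates $r_v(\cdot)$ of one node at level $t$ at rates $\delta(\cdot)$. The resulting derivative of $ZS(b)$ is $\pi_v(b)\tau_v(b)\delta(b)$, plus a side effect of absolute value at most*
$$\pi_v(b)\,(C\Gamma)^{k_t}\min\Big\{\|\delta\|_\infty,\ \frac1{\ell_{t+1}}\sum_c\rho_v(c)|\delta(c)|\Big\}.$$
*The side effect is zero if $k_t=0$.*

*Proof.* For any node $w$, let $E_w=|\dot\theta_w|+\|\dot\rho_w\|_1$. Consider a child $w'$ with scale $\ell'$. If $N>3\ell'$, then $E_{w'}=0$. Otherwise put
$$J=\frac1{\ell'}\sum_c\rho_w(c)\phi(z_{w'}(c))\,|\dot r_w(c)|\le3\|\dot r_w\|_\infty.$$
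Since $|\phi'|\le\phi$, we have $|\dot g|\le(E_w+J)/\ell'$. The quantities multiplied by $g$ have total absolute value at most $60\ell'$. Using $|\chi'|,|\psi'|\le16\phi$, we conclude that $E_{w'}\le C(E_w+J)$.

At the perturbed node, $E_v=0$ and $J$ is at most three times the stated minimum. At each proper descendant $w$, we have $\|\dot r_w\|_\infty\le\Gamma E_w$. So the bound on $E$ grows by a factor $C\Gamma$ per level, while the total $\pi(b)$-value grows by a factor of at most $8$. Substituting in (6) proves the lemma. □

*Proof of Theorem 8(i).* Increase $T_{ac}$ at unit rate, first holding $\Gamma$ fixed. At a node $v$ of level $t$, this creates the perturbation $\delta(a)=\Gamma\rho_v(c)$, $\delta(c)=-\Gamma\rho_v(a)$.

By (6), the direct effect on $ZS(a)$ is at least
$$d_v=\frac{\lambda_t\,\rho_v(a)\rho_v(c)}{60\,\ell_t}.$$
The direct effect on every other score is nonpositive.

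If there is a side effect, then level $t$ is full. By Lemma 9 and (4), the side effect on any score is at most
$$\ell_t^{-0.89}\rho_v(a)\rho_v(c)\le d_v/10.$$
Summing over the nodes, $ZS(a)-ZS(b)$ increases at rate at least $0.8\sum_vd_v$. The root alone makes this at least $m^{-0.85}/75$.

It remains to account for the change in $\Gamma$. If level $1$ is inactive, then $ZS(a)=\lambda_0B_a/(60m)$ does not depend on $\Gamma$. Otherwise $m\ge(2\Gamma)^A$ and $|\dot\Gamma|\le4\Gamma^2/m^2$. Per unit change of $\Gamma$, a score changes in three ways.

- Each estimate changes directly by at most $48m$. By Lemma 9, the total effect is at most $(C\Gamma)^{k_0+1}m$.
- The denominators in (5) contribute at most $R_{\rm root}\le Cm$.
- Each $\lambda_t$ changes by at most $2A\lceil\ell_t^{0.15}\rceil$. The score is linear in the node weights, with coefficients in $[-1,1]$, so this contributes at most $CAm$.

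By (4), the resulting rate of change of each score is at most $m^{-0.97}$. Since $m\ge2^A$, twice this is less than $m^{-0.85}/75$. □

### 4.3 Distance from the Truth

The next proposition says that the scores are close to a strictly increasing function of the true position. Its proof is in Appendix A.

**Proposition 10.** *Under the assumptions of Theorem 8(ii), let $m\ge(8/\gamma)^{2A}$ and $\mu=(\gamma/4)^{3A}$. There are an event $\mathcal E$ with $Pr(\mathcal E)\ge1-C/m$ and random numbers $\overline{ZS}(a)$ such that:*

*(a) on $\mathcal E$, we have $\overline{ZS}(a)-\overline{ZS}(b)\ge\mu$ whenever $a$ is immediately above $b$ in $L^*$;*

*(b) $E\big[\,|ZS(a)-\overline{ZS}(a)|\,\mathbb 1_{\mathcal E}\big]\le C$ for every $a$.*

*Proof of Theorem 8(ii).* For $m<(8/\gamma)^{2A}$, the trivial bound $m^2$ suffices. Otherwise let $\Delta_a=|ZS(a)-\overline{ZS}(a)|$.

On $\mathcal E$, a misordered pair $a,b$ at true distance $d$ satisfies $\mu d\le2\max(\Delta_a,\Delta_b)$. Charge the pair to the item with the larger deviation. This bounds the number of errors by $4\sum_a\Delta_a/\mu$, which contributes at most $Cm/\mu$ in expectation. The complement of $\mathcal E$ contributes at most $Cm$. □

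### 4.4 Any Three of the Four Properties

The *Summed Zoom rule* computes $ZS$ on each ballot separately, then adds the scores. It is regular and monotone by Theorem 8(i), and it is reinforcing because scores add across panels. For a fixed panel with all $p_i>1/2$, apply Proposition 10 to each expert and sum. The argument above again gives error $O(m)$.

The table describes four regular rules, for a fixed panel with $1/2<p_i<1$ and large $m$.

| Rule | Graph-based | Monotone | Reinforcing | Error |
|---|---|---|---|---|
| Borda | yes | yes | yes | $\Omega(m^{3/2})$ |
| Kemeny | yes | no | yes | $\Theta(m)$ |
| Zoom | yes | yes | no | $\Theta(m)$ |
| Summed Zoom | no | yes | yes | $\Theta(m)$ |

Each "no" is forced by Corollary 2. The $\Omega(m)$ bound for all rules is Proposition 16 of [6]. The $O(m)$ bound for Kemeny is stated in [2]. Since [6] disputes that proof, Appendix B includes a short verification.

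### 4.5 Open Questions

For one expert with small $\gamma$, the minimax error is of order $\min(m/\gamma^2,m^2)$ [8]. We do not know whether a monotone rule can match this dependence on $\gamma$. It would also be useful to find a monotone rule with linear error that improves on Borda at realistic sizes.

On the axiomatic side, one could ask for a classification without near-unanimity, or without the graph-based assumption, in the spirit of Myerson's characterization of general scoring rules [10].

## 5 CONCLUSION

For regular graph-based rules, the $m^{3/2}$ barrier comes from two axioms acting together. Monotonicity and reinforcement each permit the optimal order of error for a fixed panel, but on five or more items they jointly force Borda. A designer of such a rule who wants both monotonicity and the optimal order must therefore look beyond maximum likelihood. The Zoom rule shows that this is possible in polynomial time.

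## A PROOF OF PROPOSITION 10

Write $\sigma=\sigma_{L^*}$ and $X=T-\gamma\sigma$. The true position of $a$ is $x_a=\sum_c\sigma_{ac}$. Positions run from $1-m$ to $m-1$ in steps of two. For a node $v$ at level $t$, let
$$U_v=\{a:|x_a-u_v|\le5\ell_t\},\qquad O_v=\{a:|x_a-u_v|\le2\ell_t\}.$$
Then $|U_v|\le6\ell_t$, and $U_{v'}\subseteq O_v$ for every child $v'$.

*Good nodes.* Let $\mathcal E_v$ be the event that both of the following hold.

- The submatrix of $X$ on $U_v$ has operator norm at most $\ell_t^{0.55}$.
- $|\sum_{c\in J}X_{ac}|\le\ell_t^{0.6}$ for every $a\in U_v$ and every interval $J\subseteq U_v$ of the true ranking.

These events are defined at every level with $\ell_t\ge2^A$, whether or not it is active. A $d\times d$ matrix with independent, centered entries bounded by $2$ has norm at most $C(\sqrt d+y)$ with probability at least $1-2e^{-y^2}$ [13, Theorem 4.4.5]. Apply this to the upper triangle, and apply Hoeffding's inequality to the interval sums. We get
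$$Pr(\text{not }\mathcal E_v)\le C\exp(-\ell_t^{0.2}/C). \tag{7}$$

Call a node *good* if its event and those of all its ancestors hold. Let $\mathcal E=\mathcal E_{\rm root}$. Since $\sum_a|x_a|=\lfloor m^2/2\rfloor$, on $\mathcal E$ we have $|\hat\gamma-\gamma|\le3m^{-0.4}$. Therefore
$$\Gamma\le2/\gamma,\qquad |\Gamma\gamma-1|\le3\Gamma m^{-0.4}, \tag{8}$$
and (4) applies at every active level, including the root.

*Noise-free estimates.* Put $\bar z_v(c)=(x_c-u_v)/\ell_t$ and $\bar\rho_v(c)=\chi(\bar z_v(c))$, and define
$$\bar r_v(a)=\sum_c\big(\bar\rho_v(c)\sigma_{ac}-\psi(\bar z_v(c))\big).$$
This is nondecreasing in $x_a$, equals $x_a$ when $|x_a-u_v|\le3\ell_t$, and always lies within $60\ell_t$ of $u_v$.

**Lemma 11.** *Every good active node $v$ at level $t$ satisfies:*

*(I1) $\rho_v=0$ outside $U_v$, and $\rho_v=1$ on $O_v$;*

*(I2) $u_v+\theta_v+\sum_c\rho_v(c)\sigma_{ac}=x_a$ for all $a\in O_v$;*

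*(I3) $|r_v(a)-\bar r_v(a)|\le\ell_t^{0.7}$ for all $a\in U_v$.*

*Proof.* At the root, (I1) and (I2) are immediate, and the deviation in (I3) is at most $4\Gamma m^{0.6}\le m^{0.7}$.

Suppose the claims hold at $v$, with scale $\ell$, and let $v'$ be a child with scale $\ell'$. Write $z=z_{v'}$ and $\bar z=\bar z_{v'}$. By (I3), every $c\in U_v$ satisfies one of the following:
$$\begin{aligned}&|z(c)-\bar z(c)|\le\ell^{0.7}/\ell'\le0.1&&\text{if }|x_c-u_v|\le3\ell;\\&|z(c)|\ge\ell/\ell'\text{ and }z(c)\bar z(c)>0&&\text{otherwise.}\end{aligned} \tag{9}$$
Since $\int\phi=3$, this gives
$$N\le e^{0.1}(1.5\ell'+1)+12\ell\,2^{-\ell/\ell'}\le2\ell'.$$
So $g=1$, and (9) gives (I1) at $v'$.

For $a\in O_{v'}$ and $c\in U_v$, (9) also gives $\chi(z(c))\sigma_{ac}-\psi(z(c))=\sigma_{ac}$. Hence the unclipped offset satisfies (I2). Taking $a$ with $|x_a-u_{v'}|\le1$ shows that this offset has absolute value at most $6\ell'+1$. So no clipping occurs, and (I2) holds.

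For $c\in U_{v'}$, (I2) at $v$ gives
$$r_v(c)-x_c=\Gamma(X\rho_v)(c)+(\Gamma\gamma-1)(\sigma\rho_v)(c).$$
The operator norm bound applies even though $\rho_v$ depends on $X$. With Cauchy–Schwarz and (8), it yields
$$\|\rho_{v'}-\bar\rho_{v'}\|_1\le\frac1{\ell'}\sum_{c\in U_{v'}}|r_v(c)-x_c|\le C\Gamma\Big(\frac{\ell^{1.05}}{\sqrt{\ell'}}+\ell^{0.6}\Big)\le C\Gamma(\ell')^{2/3}.$$
Both the actual and the noise-free offsets satisfy (I2), so they differ by at most the same amount.

Finally, suppose $v'$ is good. The function $\bar\rho_{v'}$ is an average of indicators of intervals in $U_{v'}$, so $|(X\bar\rho_{v'})(a)|\le(\ell')^{0.6}$ for $a\in U_{v'}$. Combining these bounds with (8) and (4),
$$|r_{v'}(a)-\bar r_{v'}(a)|\le C\Gamma^2(\ell')^{2/3}\le(\ell')^{0.7}.\qquad\square$$

Define $\bar Y_v$ by (5), with $\bar r$ in place of $r$ throughout, keeping the realized $\Gamma$ and $\lambda_t$. Let $\overline{ZS}=\bar Y_{\rm root}$.

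*Proof of Proposition 10(a).* Let $t$ be the deepest full level. Then $\ell_{t+1}<2(2\Gamma)^A$, so $\ell_t\le(2\Gamma)^{2A}$.

Let $a$ be immediately above $b$, and choose a node $v$ at level $t$ with $|x_a-u_v|\le\ell_t$. Along the path from the root to $v$, the noise-free estimates of $a$ and $b$ are exact, and all their factors $\chi$ equal $1$.

Move all estimates linearly from those of $b$ to those of $a$. No estimate decreases. The estimate at $v$ increases by $2$, and $\pi_v=1$ throughout. By (6) and (8),
$$\overline{ZS}(a)-\overline{ZS}(b)\ge\frac{2\lambda_t}{60\Gamma\ell_t}\ge(2\Gamma)^{-3A}\ge\mu.\qquad\square$$

*Proof of Proposition 10(b).* Let $v$ be a good node at level $t$ with $a\in U_v$. We compare $Y_v(a)$ and $\bar Y_v(a)$ term by term in (5).

By (I3), the first terms differ by at most $C\ell_t^{-0.15}$. By (9), a child with $a\notin U_{v'}$ contributes the same value $\pm R_{v'}$ to both.

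For a child with $a\in U_{v'}$, write $z=z_{v'}(a)$ and $\bar z=\bar z_{v'}(a)$. Its two contributions differ by at most
$$|Y_{v'}(a)-\bar Y_{v'}(a)|+\big|(\chi(z)-\chi(\bar z))\bar Y_{v'}(a)+(\psi(z)-\psi(\bar z))R_{v'}\big|.$$
The second term vanishes unless $|\bar z|\ge2.9$. Suppose $\bar z\ge2.9$; the other sign is symmetric. The term then equals $|\chi(z)-\chi(\bar z)|\,(R_{v'}-\bar Y_{v'}(a))$. The noise-free estimate at $v'$ places $a$ above the windows of all children of $v'$, so $R_{v'}-\bar Y_{v'}(a)\le2\lambda_{t+1}$. The term is therefore at most
$$2\lambda_{t+1}\,\ell_t^{0.7}/\ell_{t+1}\le C\ell_{t+1}^{-0.07}.$$

Recurse into the good children. At a child where $\mathcal E_{v'}$ fails, use $|Y_{v'}(a)-\bar Y_{v'}(a)|\le2R_{v'}\le C\ell_{t+1}$. At each level, at most eleven nodes have $a\in U_v$. Thus (7) gives
$$E\big[|ZS(a)-\overline{ZS}(a)|\,\mathbb 1_{\mathcal E}\big]\le C\sum_{t:\,\ell_t\ge2^A}\Big(\ell_t^{-0.07}+\ell_t\,e^{-\ell_t^{0.2}/C}\Big)\le C.\qquad\square$$

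## B THREE SUPPLEMENTARY CHECKS

*Kemeny is monotone for $m\le4$.* A Kemeny wall form involves only the pairs on which its two rankings disagree. Raising $a$ can therefore cross a wall only if $a$ passes some item. If $a$ is also passed, the two rankings reverse a triple.

Of the ten rankings that reverse a triple of $1234$, nine contain some $k+1$ immediately before $k$. Swapping this pair in both rankings preserves the sum of their ballots. For the tenth, $\sigma_{1234}+\sigma_{4231}=\sigma_{2314}+\sigma_{4123}$. In each case, whenever both rankings are optimal, two others are too, so there is no wall. The case $m=3$ is the same.

*Near-unanimity is needed.* Consider the rule that picks an ordered pair with the largest margin, places its items first and last, and repeats on the rest, following every branch in a tie. It is neutral, decisive and graph-based. It is reinforcing because each outcome is specified by homogeneous linear inequalities.

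For monotonicity, raise $a$ and consider the first pick that changes. Either $a$ is now first among the remaining items, or it was previously last among them. In both cases it stays above every item it was above before. Yet this rule is not Borda.

*Kemeny has error $O(m)$ for fixed $\gamma>0$.* By Hoeffding's inequality, a ranking at distance $d$ from $L^*$ scores at least as high as $L^*$ with probability at most $e^{-\gamma^2d/2}$. Counting inversion tables, there are at most $\binom{m+d}{m}\le(e(1+d/m))^m$ such rankings. This is at most $e^{\gamma^2d/4}$ once $d\ge K_\gamma m$, for a constant $K_\gamma$. The error is therefore at most $K_\gamma m+\sum_d d\,e^{-\gamma^2d/4}=O(m)$.
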